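# The Price of Time Segmentation in Online Learning and Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that recommends limited stock while learning purchase probabilities can handle time-varying traffic by cutting the season into segments and using one allocation plan in each. We determine what this costs in revenue when customer types arrive as Poisson processes with known rates and $T$ customers are expected. Our regret bounds hold up to factors polynomial in $\log T$ and in the numbers of types, items and segments. The best $K$ segments computed from the rates multiply the minimax regret by at most $T^{1/(2K)}$. This factor is attained by two types, one with a constant rate and one with a linear rate. In that example, near-optimal regret takes $\Theta(\log T/\log\log T)$ segments, even if the length of each is chosen at its start from the data. Constant rates take only $\Theta(\log\log T)$. In contrast, if a segment may be ended in response to sales observed during it, then for all rates a number of segments polynomial in the numbers of types and items, and independent of $T$, suffices.

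**Key words.** resource allocation, non-stationary arrivals, time segmentation, batched bandits, lower bounds, generalized flows

**AMS subject classifications.** 90B05, 90C05, 68W27, 62L05

## 1. Introduction

An online store with limited stock must decide which item to show each visitor before it knows what different kinds of visitors like. It typically solves an allocation program, deploys the solution, and solves again when more data are available. Each new solution is costly, so the store would like to use few of them. This is harder when the mix of visitors changes, because stock may be sold to one group before anything is known about another.

Boskovic, Chen, Kufel and Zhou [3] study this problem with $m$ customer types, $n$ items and known Poisson arrival rates. Their time segmentation algorithm starts a new segment whenever a rate has moved by a prescribed amount, and treats each segment as a stationary problem. Their bound on the average regret is proportional to a tolerance parameter. They note that a smaller tolerance requires more computation, but do not quantify this trade-off.

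In this paper, we find the best possible trade-off between regret and the number of segments. We make two modeling choices. Regret is lost revenue, whereas [3] compares values of a regularized dual objective. Also, a segment is a time interval governed by a single randomized plan. The scheme of [3] learns inside segments as well, so our main lower bound allows a learning phase in each one. Ignoring factors polynomial in $m$, $n$, $K$ and $\log T$, we prove the following.

1. For all rates, some $K$ segments computed from the rates alone give regret within a factor $T^{1/(2K)}$ of the unrestricted minimax regret (Corollary 4.3).
2. This factor is necessary for two items and two types with rates proportional to $1$ and $t$. It remains necessary if the end of each segment is chosen at its start from the data (Theorem 3.4).
3. If segments may end at stopping times, then $O(m^2n^2(m+n)\log(mn))$ segments attain the minimax regret, for all rates and all $T$ (Theorem 4.4). Growth with the dimension is unavoidable (Theorem 3.4).
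4. When cumulative arrivals grow like powers of $t$, the regret exponent has a closed form for every $K$, for segments computed from the rates. Near-optimal regret then takes $\Theta(\log\log T)$ segments, unless the largest power is exactly twice the smallest, in which case it takes $\Theta(\log T/\log\log T)$ (Theorem 5.1).

Section 2 reviews the offline program and earlier work. Section 3 proves the lower bounds, and Section 4 gives an algorithm that matches them. Section 5 works out rates of power type. Sections 6 and 7 discuss the results and what remains open.

## 2. Background

### 2.1. Offline Problem

There are $m\ge2$ types and $n\ge2$ items. Type $j$ has $M_j\ge2$ expected customers, and $T=\sum_jM_j$. Item $i$ has reward $r_i\in[0,1]$ and an integer budget $b_i\ge0$. A customer of type $j$ who is offered item $i$ buys it with probability $P_{ij}$. Option $i=0$ means showing nothing, and $r_0=P_{0j}=0$.

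We call $e=(i,j)$ an *edge*. There are $d=m(n+1)$ edges, and in a formula involving $e$, the index $j$ denotes its type. A *plan* is a matrix $x\ge0$ with $\sum_{i=0}^nx_{ij}=1$ for every $j$. With $z_i(x)=\sum_jM_jP_{ij}x_{ij}$, the program of [3] without regularization has value

$$V^*=\max_x\Big\{\sum_i r_iz_i(x):\ z_i(x)\le b_i\ \text{ for } i\ge1\Big\}.$$

We also use the concave function

$$V(x)=\sum_{i=1}^n\Big(r_i\min\{b_i,z_i(x)\}-(z_i(x)-b_i)^+\Big).$$

Offers in excess of a budget can be moved to option $0$. Hence

$$V(x)\le V^*-\sum_i(z_i(x)-b_i)^+, \tag{2.1}$$

and $\max V=V^*$. Fix a maximizer $x^*$. For $\Delta\ge0$, define

$$X(\Delta)=\{x:V(x)\ge V^*-\Delta\},\qquad u_e(\Delta)=\max_{x\in X(\Delta)}x_e .$$

Each $u_e$ is nonnegative, nondecreasing and concave, so $u_e(4\Delta)\le4u_e(\Delta)$.

In the theory of interior point methods, these functions form the *max central path* [1]. We need the following theorem of Dadush, Koh, Natura, Olver and Végh [6], in the form stated in [5, Section 1.1].

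**Theorem 2.1 ([6]).** *Consider a feasible program $\min\{\langle c,x\rangle:\mathbf Ax=\mathbf b,\ x\ge0\}$ with bounded sublevel sets. Suppose $\mathbf A$ is $p\times p'$, has rank $p$, and has at most two nonzero entries per column. Let $u(\Delta)$ be the largest value of a given variable over feasible points with optimality gap at most $\Delta$. Then there is a continuous piecewise linear $\psi$ with $O(pp'\log p')$ pieces such that $u/2\le\psi\le u$ on $[0,\infty)$.*

To apply it, minimize $\sum_i(r_i\xi_i+\zeta_i)$ over $x,\xi,\zeta\ge0$, subject to $\sum_ix_{ij}=1$ and $z_i(x)+\xi_i-\zeta_i=b_i$. This program satisfies the hypotheses, and its least cost for fixed $x$ is $\langle r,b\rangle-V(x)$. Thus every $u_e$ has such an approximation $\psi_e$ with at most

$$J=O\big(mn(m+n)\log(mn)\big) \tag{2.2}$$

pieces. We use this only in Theorem 4.4.

### 2.2. Online Stationary Problem

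For multi-armed bandits, the minimax regret with $K$ batches is $T^{1/(2-2^{1-K})}$ up to logarithms, so $\Theta(\log\log T)$ batches are needed [11, 8]. Our argument for data-dependent breakpoints follows the pigeonhole method of Gao, Han, Ren and Zhou [8]. Geometric grids already appear in these papers, for gap-dependent regret.

The closest earlier result is due to Simchi-Levi, Xu and Zhao [13], who obtain the same minimax rate with resource constraints and stationary demand. We borrow their idea of maximizing each coordinate over the plausibly optimal plans, which goes back to the balanced exploration of [2]. They also show that $\Theta(\log\log T)$ switches of *action* are necessary. This does not conflict with Theorem 4.4, which counts changes of a randomized plan.

### 2.3. Online Non-stationary Problem

With unknown preferences and adversarial arrivals, the available guarantees are competitive ratios [4]. Sublinear regret is known for nearly stationary arrivals [15]. A change halfway through the season can force linear regret [10, 7], and the proof of Theorem 3.3 is a quantitative form of this "spend or save" dilemma. These works do not limit the number of plans.

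Without budgets, linear bandits with adversarial contexts need polynomially many batches [9] and, in fixed dimension, about $\log T$ policy switches [12]. In our setting the arrival law is known in advance, and the difficulty comes from types sharing stock.

## 3. Limits of Time Segmentation

### 3.1. Mathematical Formulation

The season is $[0,1]$. The types arrive as independent Poisson processes with integrable rates $\lambda_j$. Put $N_j(t)=\int_0^t\lambda_j$, so that $M_j=N_j(1)$. The platform knows $\lambda$, $r$ and $b$, but not $P$.

A *policy* is a plan-valued process $x(t)$, predictable from past arrivals, offers, purchases and a random seed. A type-$j$ customer arriving at time $t$ is offered option $i$ with probability $x_{ij}(t)$. An offer of a sold-out item earns nothing and reveals nothing. The *regret* is $V^*$ minus the expected revenue. We write

$$y_e(t)=\int_0^t\lambda_j(s)x_e(s)\,ds .$$

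A policy has *$K$ segments* if there are times $0=t_0\le\dots\le t_K=1$ such that it uses a single plan, chosen at $t_{\ell-1}$, on each $(t_{\ell-1},t_\ell]$. The segments are

- *scheduled* if the grid $\mathbf t=(t_\ell)$ depends only on the rates, as in [3];
- *announced* if $t_\ell$ is chosen at time $t_{\ell-1}$;
- *triggered* if the $t_\ell$ are arbitrary stopping times.

Let $\mathcal R(\lambda)$ be the minimax regret of unrestricted policies, where the worst case is over $r$, $b$ and $P$. Let $\mathcal R(\lambda;\mathbf t)$ be the same quantity for policies with grid $\mathbf t$. Let $\mathcal R_K(\lambda)$ be its infimum over grids with $K$ segments.

Two functions of the rates govern these quantities:

$$U(s)=\max_j\frac{M_j}{\sqrt{1+N_j(s)}},\qquad \Phi(s,t)=\max_k\,N_k(t)\min\Big\{1,\frac{U(s)}{M_k}\Big\}.$$

The first is the uncertainty at time $s$ about a type's demand over the whole season. The second measures how much has been committed by time $t$ under that uncertainty. Put

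$$\Phi(\mathbf t)=\max_\ell\Phi(t_{\ell-1},t_\ell),\qquad \Phi^*=\max_t\Phi(t,t).$$

### 3.2. Lower Bound for a Given Grid

We begin with two standard tools. For prices $0\le\Lambda\le r$, put

$$\beta_j=\max_{0\le i\le n}(r_i-\Lambda_i)P_{ij},\qquad g_{ij}=\beta_j-(r_i-\Lambda_i)P_{ij}\ge0 .$$

We call $g_{ij}$ the *gap* of option $i$ for type $j$. The prices are *optimal* if $\langle\Lambda,b\rangle+\sum_jM_j\beta_j=V^*$. By weak duality, it suffices to exhibit a feasible plan whose value equals the left side.

**Lemma 3.1.** *For optimal prices, every policy has regret at least $\sum_eg_e\,\mathbb E\,y_e(1)$.*

*Proof.* The sales $Q_i$ of item $i$ satisfy $Q_i\le b_i$ and $\mathbb EQ_i\le\sum_jP_{ij}\mathbb Ey_{ij}(1)$. The expected revenue is therefore at most

$$\langle\Lambda,b\rangle+\sum_i(r_i-\Lambda_i)\mathbb EQ_i\le\langle\Lambda,b\rangle+\sum_e(\beta_j-g_e)\mathbb Ey_e(1).$$

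Now use $\sum_iy_{ij}(1)=M_j$. ∎

**Lemma 3.2.** *Suppose $P$ and $P'$ differ only for types in a set $\mathcal J$, by at most $\delta$ in each entry, and that the differing entries lie in $[1/8,3/4]$. For any policy, the two laws of the history up to time $s$ are within total variation distance $3\delta\big(\sum_{j\in\mathcal J}N_j(s)\big)^{1/2}$.*

*Proof.* Only the responses of types in $\mathcal J$ contribute to the chain rule for relative entropy. Each contributes at most $64\delta^2/7$, and their expected number is at most $\sum_{j\in\mathcal J}N_j(s)$. Apply Pinsker's inequality. ∎

**Theorem 3.3.** *For all rates and grids, $\mathcal R(\lambda;\mathbf t)\ge\Phi(\mathbf t)/96$ and $\mathcal R(\lambda)\ge\Phi^*/96$.*

*Proof.* Fix $s\le t$ and a policy for which $y(t)$ is determined by the history up to $s$. We show that its worst-case regret is at least $\Phi(s,t)/96$. The two claims are the cases $(s,t)=(t_{\ell-1},t_\ell)$ and $s=t$.

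Let $j$ and $k$ attain the maxima in $U(s)$ and $\Phi(s,t)$. Set

$$\varepsilon=\frac1{12\sqrt{1+N_j(s)}},\qquad \eta=\min\Big\{1,\frac{\varepsilon M_j}{M_k}\Big\},$$

so that $\eta N_k(t)\ge\Phi(s,t)/12$. We construct two matrices $P^\pm$. All rewards are $1$, unspecified budgets are $\lceil T\rceil$, and unspecified probabilities and prices are $0$.

If $j\ne k$, let $b_1=\lfloor M_j/2\rfloor$ and $p=b_1/M_j\in[1/4,1/2]$. Take

$$P^\pm_{1j}=p\pm\varepsilon,\qquad P^\pm_{1k}=\eta,\qquad P^\pm_{2k}=\eta/2 .$$

Under $P^+$, type $j$ can exhaust item 1 while type $k$ is shown item 2. This earns $b_1+M_k\eta/2$, so $\Lambda_1=1$ is optimal. Under $P^-$, both types fit into item 1 because $\eta M_k\le\varepsilon M_j$, so $\Lambda=0$ is optimal.

If $j=k$, then $\eta=\varepsilon$. Take $P^\pm_{1j}=\frac12\mp\varepsilon$ and $P^\pm_{2j}=\frac12$. Here $\Lambda=0$ is optimal for both matrices.

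In either case, every option of type $k$ other than item 2 has gap at least $\eta/2$ under $P^+$. Item 2 has gap at least $\eta/2$ under $P^-$. Let $Y=y_{2k}(t)\in[0,N_k(t)]$. By Lemma 3.2, its two laws are within distance $1/2$. By Lemma 3.1, the two regrets sum to at least

$$\frac\eta2\big(N_k(t)-\mathbb E^+Y+\mathbb E^-Y\big)\ge\frac{\eta N_k(t)}4\ge\frac{\Phi(s,t)}{48}.\qquad∎$$

### 3.3. Lower Bound for Data-Dependent Segments

A *ramp market of size $S$*, for even $S$, has two types and two items. The *steady* type has rate $S$, and the *rising* type has rate $2St$. Each item has reward $1$ and budget $S/2$.

For any number of ramp markets of the same size, $\Phi(t,t)=St/\sqrt{1+St^2}\le\sqrt S$. Corollary 4.3 will therefore show that unrestricted policies achieve regret about $\sqrt S$. Policies with few segments cannot.

**Theorem 3.4.** *Let $S\ge1000$ be even, and let $K\ge1$ and $W\ge0$ be integers. Suppose that*

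$$q=\Big(\frac S{\max\{\sqrt S,\,2W\}}\Big)^{1/K}\ge4 .$$

*In each of the following cases, some $P$ forces regret at least $q\sqrt S/(768K^2)$.*

*(a) There is one ramp market. The policy has $K$ announced segments, except that it may act arbitrarily on the first $W$ customers of each segment before fixing that segment's plan.*

*(b) There are $K\lceil\log_24K\rceil$ ramp markets, $W=0$, and the policy has $K$ triggered segments.*

*Proof.* Customers never buy from another market, and the steady type buys either of its items with probability $1/2$. In *state* $(\sigma,\varepsilon)$, the rising type buys item $\sigma\in\{1,2\}$ with probability $\frac12-\varepsilon$ and the other item with probability $\frac12$.

Showing $\sigma$ to the steady type and the other item to the rising type has value $S$. Price $0$ on $\sigma$ and price $2\varepsilon$ on the other item give dual value $\varepsilon S+S/2+S(\frac12-\varepsilon)=S$. These prices are thus optimal. Every option of the steady type other than $\sigma$ has gap at least $\varepsilon$.

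Let $s_h=q^{h-K}$, so that $Ss_0=\max\{\sqrt S,2W\}$. There are at most $K-1$ interior breakpoints. Hence at least one of the $K$ windows $(s_h,s_{h+1})$, $0\le h<K$, contains none.

By time $2s_h$, a rising type has $4Ss_h^2$ expected arrivals. If a plan that shows $\sigma$ to the steady type with probability at most $1/2$ stays in force on $[2s_h,s_{h+1}]$, then

$$\sum_eg_ey_e(1)\ge\tfrac12\varepsilon S(s_{h+1}-2s_h)\ge\tfrac14\varepsilon Sqs_h. \tag{3.1}$$

*(a)* Let $\mathcal A_{h,\sigma}$ be the event that window $h$ has no breakpoint and that $x(2s_h)$ shows $\sigma$ to the steady type with probability at most $1/2$. Since segments are announced, this event is determined at time $2s_h$. These $2K$ events cover all outcomes, so one of them has probability at least $1/(2K)$ when $\varepsilon=0$.

Fix that pair $(h,\sigma)$, and take the state $(\sigma,\varepsilon)$ with

$$\varepsilon=\frac1{24K\sqrt S\,s_h}\le\frac1{24}.$$

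By Lemma 3.2, the event still has probability at least $1/(4K)$.

The number of arrivals in $(s_h,2s_h)$ is Poisson with mean $\nu\ge\max\{2W,\sqrt S\}$, and $\sqrt S\ge\max\{4^K,31\}$. This number is less than $W$ with probability at most $e^{-\nu/8}\le1/(8K)$. So with probability at least $1/(8K)$, the event $\mathcal A_{h,\sigma}$ occurs and the learning phase ends before $2s_h$. Then (3.1) applies, and Lemma 3.1 gives regret at least

$$\frac{\varepsilon Sqs_h}{32K}=\frac{q\sqrt S}{768K^2}.$$

*(b)* Let $D=\lceil\log_24K\rceil$, and assign a group of $D$ markets to each window. Give every market an independent uniform $\sigma$. Give the markets of group $h$ the parameter $\varepsilon_h=1/(24K\sqrt{DS}\,s_h)$.

Let $\mathcal B_h$ be the event that, in every market of group $h$, the plan $x(2s_h)$ shows $\sigma$ to the steady type with probability greater than $1/2$. If $\varepsilon_h$ were $0$, the history would be independent of that group's $\sigma$'s, and $\mathcal B_h$ would have probability at most $2^{-D}$. Applying Lemma 3.2 for each choice of the $\sigma$'s and averaging gives

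$$\Pr(\mathcal B_h)\le2^{-D}+\frac1{4K}\le\frac1{2K}.$$

With probability at least $1/2$, no $\mathcal B_h$ occurs. Then (3.1) applies to some market of a window without a breakpoint. The regret, averaged over the $\sigma$'s, is at least $q\sqrt S/(192K\sqrt D)$. This implies the claim because $\sqrt D\le4K$. ∎

For $2W\le\sqrt S$, the bound is $S^{1/2+1/(2K)}/(768K^2)$. Part (a) covers every version of the scheme of [3] that freezes its plan after $W$ customers in each segment. It holds however the breakpoints are scheduled and whichever learning rule is used.

## 4. Segmented Algorithm

### 4.1. Algorithm Description

Fix a grid $\mathbf t$ with $K$ intervals, which we call *stages*. Put

$$R=\Phi(\mathbf t),\qquad U_\ell=U(t_{\ell-1}),\qquad \bar N_j^\ell=R\max\{1,M_j/U_\ell\}.$$

Since $U\le\max_jM_j$, we have $\Phi(s,1)=U(s)$. The definitions then give

$$N_j(t_\ell)\le\bar N_j^\ell,\qquad U_K\le R,\qquad \sqrt{1+M_j}\le2U(1)\le2R. \tag{4.1}$$

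The algorithm uses the parameters

$$\iota=1+4\ln(4dT^2),\qquad C=16(n+1),\qquad \kappa=4C,$$

$$B=4d\iota\sqrt\kappa,\qquad \Delta_\ell=BU_\ell,\qquad A=\kappa dKBR .$$

Let $L$ be the first stage with $U_L\le2\kappa dKR$. It exists by (4.1).

Let $Z_e(t)$ count the accepted offers on edge $e$. At time $t_{\ell-1}$, estimate $P_e$ by $\min\{1,Z_e/(1+y_e)\}$, and let $\hat V_\ell$ be the function $V$ computed from these estimates. Define

$$\hat u_e^\ell=\max\{x_e:\hat V_\ell(x)\ge\max\hat V_\ell-2\Delta_\ell\},$$

$$w_\ell(x)=\sum_eM_jx_e\min\Big\{1,\frac{\iota}{\sqrt{1+y_e(t_{\ell-1})}}\Big\}.$$

Computing all the $\hat u^\ell_e$ takes $d+1$ linear programs.

> **Algorithm 4.1.**
>
> 1. Discard every item with $b_i\le6A$. An offer of such an item is not displayed and is recorded as refused.
> 2. In stages $\ell=1,\dots,L-1$, use the plan $x_{ij}=v_{ij}/\sum_{i'}v_{i'j}$, where the weights $v_e$ follow one of the two rules below. Show nothing if the denominator vanishes.
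> 3. At time $t_{L-1}$, let $\bar x$ maximize $\hat V_L-w_L$ over plans with $M_jx_e\ge y_e(t_{L-1})$ for all $e$. For the rest of the season, use the plan whose entries for each type are proportional to $M_j\bar x_e-y_e(t_{L-1})$.

The *eager rule* sets $v_e=\hat u_e^\ell$ throughout stage $\ell$. It gives a policy with grid $\mathbf t$.

The *lazy rule* changes weights less often. Each edge is *free* or *capped* and has a reference stage $a$. Initially it is free, with $a=1$. At the start of stage $\ell$, it makes at most one of the following transitions.

- A free edge with $\hat u_e^\ell<\hat u_e^a/C$ becomes capped, and $a\leftarrow\ell$.
- A capped edge with $\hat u_e^\ell/\Delta_\ell>C\hat u_e^a/\Delta_a$ becomes free, and $a\leftarrow\ell$.

Its weight is $\hat u_e^a$, except that a capped edge has weight $0$ once $y_e(t)\ge\bar N_j^a\hat u_e^a$.

The two modes correspond to the two ways a coordinate of the max central path can behave, called polarization in [1]. While $u_e(\Delta)$ is nearly constant, the edge should be offered at a fixed rate. While it is nearly proportional to $\Delta$, the edge should receive a fixed total number of offers. Neither requires a new plan at every stage.

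### 4.2. Upper Bound of Regret

Discarding items amounts to setting their rows of $P$ to zero, which lowers $V^*$ by at most $6nA$. We work with this reduced instance and add the loss at the end.

We first analyze a *virtual run*, in which offers may be accepted even after a budget is used up. There, $Z_e-P_ey_e$ is a martingale with jumps at most $1$ and predictable variation at most $y_e$. By Bernstein's inequality for martingales [14], the probability that its absolute value ever reaches $\rho$ while $y_e\le v$ is at most $2\exp(-\rho^2/(2v+2\rho))$.

Take $\rho=(\iota-1)\sqrt v$, and a union bound over the edges and the integers $1\le v\le T+1$. With probability at least $1-1/T$,

$$|Z_e(t)-P_ey_e(t)|\le(\iota-1)\sqrt{1+y_e(t)}\quad\text{for all }e,t. \tag{4.2}$$

On this event, $|\hat V_\ell-V|\le w_\ell$ everywhere, because $V$ is 1-Lipschitz in each $z_i$. Write $u_e^\ell=u_e(\Delta_\ell)$, which is nonincreasing in $\ell$.

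**Lemma 4.1.** *Assume (4.2). Under either rule, for $\ell\le L$,*

$$w_\ell\le\Delta_\ell/2\ \text{ on }X(4\Delta_\ell),\qquad u_e^\ell\le\hat u_e^\ell\le4u_e^\ell, \tag{4.3}$$

*and for $\ell<L$,*

$$\frac{N_j(t_\ell)\,u_e^\ell}{\kappa}\le y_e(t_\ell)\le\kappa\sum_{h\le\ell}\bar N_j^hu_e^h. \tag{4.4}$$

*Proof.* We use induction on $\ell$.

*The bound on $w_\ell$.* For $\ell=1$, we have $w_1\le T\le\Delta_1/2$. For $\ell>1$, a plan $x\in X(4\Delta_\ell)$ has $x_e\le4u_e^{\ell-1}$. Then (4.4) for stage $\ell-1$ gives

$$1+y_e(t_{\ell-1})\ge\frac{x_e\,(1+N_j(t_{\ell-1}))}{4\kappa}.$$

Each of the $d$ terms of $w_\ell(x)$ is thus at most $2\iota\sqrt\kappa\,U_\ell=\Delta_\ell/(2d)$.

*The bounds on $\hat u^\ell_e$.* Write $\Delta=\Delta_\ell$. If $x\notin X(4\Delta)$, some $x'$ between $x^*$ and $x$ has $V(x')=V^*-4\Delta$. We have $\hat V_\ell(x')\le V^*-3.5\Delta$ and $\hat V_\ell(x^*)\ge V^*-0.5\Delta$. By concavity, $\hat V_\ell(x)\le V^*-3.5\Delta$.

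It follows that $|\max\hat V_\ell-V^*|\le\Delta/2$, and that the set of plans defining $\hat u_e^\ell$ lies between $X(\Delta)$ and $X(4\Delta)$. This proves (4.3).

*The weights of each type sum to between $1$ and $n+1$.* The upper bound is clear, and so is the lower bound for the eager rule. For the lazy rule, choose an edge of that type with $x^*_e\ge1/(n+1)$. It has $\hat u_e^h\ge1/(n+1)>1/C$ for all $h\le\ell$, so it has never been capped. Its weight is still $\hat u_e^1$. This equals $1$, since $|V|\le T$ and $\Delta_1\ge2T$.

*The upper bound in (4.4).* Under the eager rule, or if $e$ is free, we have $x_e\le v_e\le C\hat u_e^\ell\le\kappa u_e^\ell$ during the stage. By (4.1), $y_e$ grows by at most $\kappa\bar N_j^\ell u_e^\ell$. If $e$ is capped, then $y_e(t_\ell)\le\max\{y_e(t_{\ell-1}),\,4\bar N_j^au_e^a\}$. In both cases the bound follows by induction.

*The lower bound in (4.4).* If no cap switches off $e$ during the stage, then $x_e\ge u_e^\ell/(n+1)$ throughout it, and induction applies. Otherwise $e$ is capped in stage $\ell$ and has reached its cap, so

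$$y_e(t_\ell)\ge\bar N_j^a\hat u_e^a\ge\frac{\bar N_j^a\Delta_a}{C\Delta_\ell}\,\hat u_e^\ell\ge\frac{\bar N_j^\ell\,u_e^\ell}{C}.$$

The last step holds because $\bar N_j^h\Delta_h=BR\max\{U_h,M_j\}$ is nonincreasing in $h$. Now use (4.1). ∎

**Theorem 4.2.** *Let $\Gamma=m^2n^{9/2}\log(mnT)$. For all rates and every grid with $K$ stages, Algorithm 4.1 has regret $O(\Gamma K)\,\Phi(\mathbf t)$ under either rule. In particular,*

$$\Phi(\mathbf t)/96\le\mathcal R(\lambda;\mathbf t)\le O(\Gamma K)\,\Phi(\mathbf t).$$

*Proof.* Assume (4.2). We show that the offers made before $t_{L-1}$ can be completed to a nearly optimal plan.

For $\ell<L$, let $x^\ell$ be the average of $d$ plans in $X(\Delta_\ell)$, one maximizing each coordinate. Then $x^\ell\in X(\Delta_\ell)$ and $x_e^\ell\ge u_e^\ell/d$. Put $\theta_\ell=\kappa dR/U_\ell$. The choice of $L$ gives

$$\sum_{\ell<L}\theta_\ell\le\tfrac12,\qquad\sum_{\ell<L}\theta_\ell\Delta_\ell\le A,\qquad\Delta_L\le2A .$$

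By (4.4),

$$y_e(t_{L-1})\le\kappa KR+M_j\sum_{\ell<L}\theta_\ell x_e^\ell. \tag{4.5}$$

Consider the concave function $F=V-2w_L$. Since $w_L\le w_\ell$, (4.3) gives $F(x^\ell)\ge V^*-2\Delta_\ell$ and $F(x^*)\ge V^*-\Delta_L$. So the plan

$$x^\circ=\sum_{\ell<L}\theta_\ell x^\ell+\Big(1-\sum_{\ell<L}\theta_\ell\Big)x^*$$

has $F(x^\circ)\ge V^*-4A$.

By (4.5), $x^\circ$ violates each constraint of step 3 by at most $\kappa KR$ customers. Since $\sum_iy_{ij}\le M_j$, we can repair it by moving at most $d\kappa KR$ customers between edges of the same type. Moving one customer changes $F$ by at most $4$, and $4d\kappa KR\le A$. We obtain a feasible $x'$ with $F(x')\ge V^*-5A$. Hence

$$V(\bar x)\ge(\hat V_L-w_L)(\bar x)\ge(\hat V_L-w_L)(x')\ge F(x')\ge V^*-5A .$$

We now return to the real run. By (2.1), $z_i(x^\ell)\le b_i+\Delta_\ell$. By (4.1), (4.2) and (4.5), the number of accepted offers of a retained item $i$ up to time $t_{L-1}$ is at most

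$$m\kappa KR+\tfrac12b_i+A+2m\iota R\le\tfrac12b_i+3A<b_i .$$

So no retained item sells out before the last plan is chosen, and the real and virtual runs use the same plans.

Step 3 ensures that $y_e(1)=M_j\bar x_e$. The real revenue is therefore

$$\sum_ir_i\min\Big\{b_i,\sum_jZ_{ij}(1)\Big\}\ge V(\bar x)-2d\iota R\ge V^*-6A .$$

The failure of (4.2) costs at most $1$ in expectation, and the discarded items cost at most $6nA$. The regret is at most $6(n+1)A+1=O(\Gamma K)R$. The lower bound is Theorem 3.3. ∎

The theorem tells us where to cut: each segment should reduce $U$ by the same factor.

**Corollary 4.3.** *For all rates and all $K\ge1$,*

$$\mathcal R_K(\lambda)\le O(\Gamma K)\,T^{1/(2K)}\,\Phi^*\le O(\Gamma K)\,T^{1/(2K)}\,\mathcal R(\lambda).$$

*In particular, $\mathcal R(\lambda)\le O(\Gamma\log T)\,\Phi^*$.*

*Proof.* The function $U$ is continuous and nonincreasing, and $U(0)/U(1)=\sqrt{1+\max_jM_j}\le\sqrt T$. Choose the grid so that $U$ falls by the same factor $q\le T^{1/(2K)}$ in every stage. Then

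$$\Phi(t_{\ell-1},t_\ell)\le q\,\Phi(t_\ell,t_\ell)\le q\,\Phi^*.$$

Apply Theorems 4.2 and 3.3. For the last claim, take $K=\lceil\log_2T\rceil$. ∎

### 4.3. Upper Bound of the Number of Triggered Segments

**Theorem 4.4.** *For all rates, there is a policy with $O(m^2n^2(m+n)\log(mn))$ triggered segments whose regret is $O(\Gamma\log T)\,\mathcal R(\lambda)$. It reads the sales data at only $O(\log T)$ scheduled times.*

*Proof.* Run the lazy rule on the grid of Corollary 4.3 with $\lceil\log_2T\rceil$ stages. The regret bound follows as in that corollary. Sales are read only at grid times, since $y$ is determined by the plans already used. It remains to count the changes of plan on the event (4.2).

Fix an edge $e$. Suppose that three consecutive transitions make it capped at stage $\ell_1$, free at $\ell_2$ and capped at $\ell_3$. The transition rules and (4.3) give

$$\frac{\Delta_{\ell_2}}{\Delta_{\ell_1}}\,u_e^{\ell_1}<\frac4C\,u_e^{\ell_2},\qquad u_e^{\ell_3}<\frac4C\,u_e^{\ell_2}.$$

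Write $\Delta_{\ell_2}=\vartheta\Delta_{\ell_1}+(1-\vartheta)\Delta_{\ell_3}$, where $0\le\vartheta\le\Delta_{\ell_2}/\Delta_{\ell_1}$. If the function $\psi_e$ of (2.2) were affine on $[\Delta_{\ell_3},\Delta_{\ell_1}]$, we would have

$$\tfrac12u_e^{\ell_2}\le\psi_e(\Delta_{\ell_2})\le\vartheta u_e^{\ell_1}+u_e^{\ell_3}<\frac8C\,u_e^{\ell_2}.$$

This is impossible because $C\ge16$. So $\psi_e$ has a breakpoint in $(\Delta_{\ell_3},\Delta_{\ell_1})$.

These open intervals are disjoint for successive cycles, so $e$ becomes capped at most $J$ times. Its weight changes only when it becomes capped, reaches its cap, or becomes free. This happens at most $3J$ times.

Including step 3, the policy uses at most $3dJ+2$ segments on the event (4.2). To make this a sure bound, keep the current plan once that many segments have begun. This alters nothing on (4.2), so the regret bound is unchanged. ∎

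By Theorem 3.4(b), when $m=n$ no bound of this kind that is independent of $T$ can be of smaller order than $m/\log m$.

## 5. Rates of Power Type

Let $\lambda_j=Tf_j$ for fixed shapes $f_j$ with $\sum_j\int_0^1f_j=1$. Suppose that

$$\int_0^tf_j=\Theta(t^{\alpha_j})\quad\text{on }[0,1],\qquad\alpha_j>0 .$$

This holds whenever $f_j$ is analytic and not identically zero near $0$. It therefore covers the linear, quadratic and trigonometric shapes used in the experiments of [3]. In this section, constants may depend on $m$, $n$ and the shapes, but not on $K$ or $T$. Define

$$\gamma=\frac{2\alpha_{\min}}{\alpha_{\max}}\in(0,2],\qquad G_K=1+\gamma+\dots+\gamma^{K-1}.$$

**Theorem 5.1.** *For rates of power type and every $K\ge1$,*

$$\Omega\big(T^{\frac12+\frac1{2G_K}}\big)\le\mathcal R_K(\lambda)\le O(K\log T)\,T^{\frac12+\frac1{2G_K}} .$$

*For fixed $p\ge3$ and $T\to\infty$, the least $K$ with $\mathcal R_K(\lambda)\le(\log T)^p\,\mathcal R(\lambda)$ is $\Theta(\log\log T)$ if $\gamma\ne1$, and $\Theta(\log T/\log\log T)$ if $\gamma=1$.*

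*Proof.* Let $\varphi(s)=\min\{\sqrt T,s^{-\alpha_{\max}/2}\}$. All $M_j$ are of order $T$, so

$$U(s)=\Theta\big(\sqrt T\varphi(s)\big),\qquad\Phi(s,t)=\Theta\big(\sqrt T\,t^{\alpha_{\min}}\varphi(s)\big).$$

For a grid, put $\varphi_\ell=\varphi(t_\ell)$ and $Q=\max_\ell t_\ell^{\alpha_{\min}}\varphi_{\ell-1}\ge1$. By Theorem 4.2, the first claim follows if the least possible $Q$ is $T^{1/(2G_K)}$.

Let $\ell_0$ be the last index with $\varphi_{\ell_0}=\sqrt T$. For $\ell>\ell_0$ we have $t_\ell^{\alpha_{\min}}=\varphi_\ell^{-\gamma}$, and hence $\varphi_{\ell-1}\le Q\varphi_\ell^\gamma$. Iterating backward from $\varphi_K=1$ gives

$$\sqrt T\le Q^{G_{K-\ell_0}}\le Q^{G_K}.$$

Equality holds for the grid with $\varphi_\ell=T^{G_{K-\ell}/(2G_K)}$, where $G_0=0$.

For the second claim, maximizing $\Phi(t,t)$ gives $\Phi^*=\Theta(T^{1/2+(1-\gamma)^+/2})$. Put $\delta_K=1/G_K-(1-\gamma)^+$. By Theorem 3.3 and Corollary 4.3,

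$$\Omega(\log^{-2}T)\,T^{\delta_K/2}\le\frac{\mathcal R_K(\lambda)}{\mathcal R(\lambda)}\le O(K\log T)\,T^{\delta_K/2}.$$

Finally, $\delta_K=1/K$ when $\gamma=1$, and $\delta_K=\Theta(\min\{\gamma,1/\gamma\}^K)$ otherwise. Solving for $K$ gives the claim. ∎

Table 1 lists the exponents for three pairs of rates. The first row recovers the known batched rate [11, 8, 13].

| Rates proportional to | $\gamma$ | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ | Segments needed |
|---|---|---|---|---|---|---|
| $1,\ 1$ | $2$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ | $\log\log T$ |
| $1,\ t$ | $1$ | $3/4$ | $2/3$ | $5/8$ | $1/2$ | $\log T/\log\log T$ |
| $1,\ t^2$ | $2/3$ | $4/5$ | $14/19$ | $46/65$ | $2/3$ | $\log\log T$ |

*Table 1. The exponent of $T$ in the minimax regret with $K$ scheduled segments, and the order of the number of segments needed for near-optimal regret.*

The linear ramp is critical because commitments to the steady type grow like $t$ while the uncertainty about the rising type shrinks like $1/t$. Every time scale from $T^{-1/2}$ to $1$ is then equally costly, and none can be skipped.

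## 6. Conclusion

With known arrival rates, $K$ scheduled segments cost a factor $T^{1/(2K)}$ in minimax regret in the worst case, up to factors polynomial in $m$, $n$, $K$ and $\log T$. The breakpoints that achieve this follow the remaining uncertainty $U$. Equal changes in the rates are a poor guide: on the ramp they give segments of equal length, and with one plan per segment Theorem 3.3 then forces regret $\Omega(T/K)$.

Choosing each segment's length from past data does not improve the worst-case exponent. Letting sales end a segment does, and it makes the number of deployed plans independent of the volume of traffic.

## 7. Future Work

The exponents of $T$ above are exact, but we have not optimized the factors in $m$, $n$ and $K$. For $m=n$, the number of triggered segments needed for near-optimal regret as $T\to\infty$ lies between $\Omega(n/\log n)$ and $O(n^5\log n)$. Its true order is open.

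Our polynomial count uses the fact that each offer draws on a single budget. For general linear programs, approximating the max central path can take exponentially many pieces (see [1]). We do not know whether displaying several items at once, an extension proposed in [3], can force exponentially many triggered segments.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, SIAM J. Comput., 2025; arXiv:2206.08810.

[2] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, *Bandits with knapsacks*, J. ACM, 65 (2018).

[3] A. Boskovic, Q. Chen, D. Kufel, and Z. Zhou, *Online learning and matching for resource allocation problems*, arXiv:1911.07409.

[4] W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang, *Inventory balancing with online learning*, arXiv:1810.05640.

[5] D. Dadush, S. Kober, and Z. K. Koh, *On circuit diameter and straight line complexity*, arXiv:2602.05699.

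[6] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, in Proc. STOC 2024, pp. 1561–1572.

[7] Y. Feng, J. Jiang, and Y. Wang, *Non-stationary online resource allocation: Learning from a single sample*, arXiv:2602.18114.

[8] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, *Batched multi-armed bandits problem*, in Proc. NeurIPS 2019.

[9] Y. Han et al., *Sequential batch learning in finite-action linear contextual bandits*, arXiv:2004.06321.

[10] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, *Adversarial bandits with knapsacks*, arXiv:1811.11881.

[11] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, *Batched bandit problems*, Ann. Statist., 44 (2016).

[12] Y. Ruan, J. Yang, and Y. Zhou, *Linear bandits with limited adaptivity and learning distributional optimal design*, arXiv:2007.01980.

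[13] D. Simchi-Levi, Y. Xu, and J. Zhao, *Blind network revenue management and bandits with knapsacks under limited switches*, arXiv:1911.01067.

[14] S. van de Geer, *Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes*, Ann. Statist., 23 (1995).

[15] X. Zhang, H. Qin, and M. C. Chou, *Online resource allocation with non-stationary customers*, arXiv:2401.16945.
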